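# Reinforcement Learning with Segment Feedback from an Unknown Annotator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning (RL) with binary segment feedback, an annotator gives one thumbs up or down for each stretch of experience. Existing theory assumes that labels follow a known sigmoid law, and finds that shorter segments are exponentially better. We determine the minimax regret when the law is unknown, and reach the opposite conclusion. We assume that the annotator is usually right on clearly good or clearly bad segments, and that the agent has one good and one bad reference policy. Consider $S$ states, $A$ actions, $K$ episodes of length $H$, and $m$ segments per episode. For resettable MDPs with small diameter and known transitions, the minimax regret is $\tilde\Theta(\min\{HK,\ mK+SAH/m\})$. For arbitrary MDPs, every $m\ge1$ gives linear regret, but segments that span many episodes restore learning. With the best segment length, the minimax regret is $\tilde\Theta(H(SA)^{3/4}\sqrt K)$ for $S\ge A$ and large $K$, whether or not the transitions are known. Our algorithms read only $\tilde O(SA)$ labels in total, which is also optimal.

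---

A reward for every action is often unavailable, while a person can readily approve or disapprove of a piece of behavior. Du et al. (2025) modeled this by cutting each episode into $m$ segments and drawing one label per segment from the sigmoid of its total reward. They asked how $m$ affects learning, and proved upper and lower regret bounds that are exponential in $H/m$. Their results favor segments that are as short as the labeling budget allows.

This advice relies on the agent knowing the annotator's response curve, so that label frequencies can be converted into rewards. For a real annotator the curve is unknown, and it may change over time. We therefore ask: *how long should segments be, and how many labels are needed, when the annotator is not modeled?*

A label on a single step then shows only how rewards are ordered. Order is not enough to choose between a sure outcome and a lottery. A long segment, however, can act as a balance scale. If $n$ runs of one behavior are offset by $n'$ runs of a bad behavior, the value of $n'$ at which the label flips gives the ratio of their rewards to precision about $1/n$.

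Three obstacles stand between this idea and an optimal algorithm. (i) Random transitions move the total by order $\sqrt n$, which would reduce the precision to $1/\sqrt n$. Cancelling this fluctuation requires the rewards that we are trying to learn. (ii) A random segment cannot be replayed, and its one label may be wrong. (iii) An informative segment contains much bad behavior, so the agent can afford only about as many of them as there are unknown rewards.

The contributions are the following.

1. We give a procedure $\mathtt{Weigh}$ that measures any policy to precision of order $1/n$ without knowing the transitions or the response curve. Measuring $J$ policies takes $\tilde O(SA+J)$ labels altogether.
2. For segments within an episode of a resettable MDP, we show that the minimax regret is $\tilde\Theta(\min\{HK,\ mK+SAH/m\})$. Beyond $m\approx\sqrt{SAH/K}$, more segments hurt.
3. For arbitrary MDPs and segments of $n\ge S\ge A$ episodes, we show that the minimax regret is $\tilde\Theta(\min\{HK,\ H\sqrt{SA}\,K/n+SAHn\})$. Unknown transitions add only a term polylogarithmic in $K$. The best $n$ gives $\tilde\Theta(H(SA)^{3/4}\sqrt K)$.
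4. We show that $\tilde\Omega(SA)$ labels are necessary, and that adaptively chosen unequal segments cannot improve the dependence $S^{3/4}\sqrt K$.

## 1 Related Work

Efroni et al. (2021) and Chatterji et al. (2021) studied sum and binary feedback on whole trajectories, and Z. Zhang et al. (2025) obtained the asymptotically optimal rate for sums. Du et al. (2025) gave the first regret analysis for segments. Liu et al. (2026) extended it to linear MDPs and unequal segments, and again found an exponential benefit from short segments. These binary feedback results all use a known sigmoid.

It is known that purely ordinal feedback can fail to identify an optimal policy (Wang et al., 2023). Q. Zhang et al. (2024) and Zhang and Ying (2025) handle unknown response curves by comparing batches of trajectories. The latter prove convergence to an approximately stationary policy, with resolution $\tilde O(H/\sqrt n)$ for batches of size $n$. Their curve acts on average returns, so the models are not directly comparable. Shao et al. (2023) find reward ratios by mixing a policy with a reference policy, with a nearly linear number of comparisons. Their user compares exact policy values in a known MDP, so fluctuations and regret do not arise. Lau et al. (2026) show that one bit per batch often suffices in linear bandits. Their bit comes from a cooperating agent, whereas ours can be influenced only through behavior.

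Obtaining magnitudes by concatenating copies is a classical idea in measurement theory (Krantz et al., 1971). Querying at the current prediction comes from contextual search (Lobel et al., 2018), and our update is the online Newton step (Hazan et al., 2007). Querying only when features are uncertain follows Kong and Yang (2022) and Wang et al. (2023). Our factor $\sqrt{SA}$ is the error amplification familiar from misspecified linear bandits (Lattimore et al., 2020). We also use standard tools for linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011) and transition estimation (Azar et al., 2017; Foster et al., 2021).

## 2 Formulation

An episodic MDP has at most $S$ states and $A$ actions, horizon $H\ge2$, transition kernel $p$, a known initial distribution, and an unknown reward vector $\theta^*\in[-1,1]^d$, where $d:=SA$. For a sequence of steps $\tau$, the vector $\phi^\tau$ counts visits to each state-action pair. For a policy $\pi$, let $\phi^\pi$ be the mean of $\phi^\tau$, and let $\sigma_\pi(e)$ be the standard deviation of $e^\top\phi^\tau$.

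The agent observes all states and may use the whole history to choose each action. With $V^*$ the optimal value, its regret is
$$\mathcal R(K):=KV^*-\mathbb E\sum_{k=1}^K(\phi^{\tau^k})^\top\theta^* .$$

The $T:=HK$ steps are cut into consecutive segments of length $L$. Each segment receives one label $y\in\{-1,+1\}$. The agent may leave a label unread, and only labels that it reads count as queries.

**Assumption 2.1 (Annotator).** A tolerance $w\ge0$ is known. If a segment $\tau$ has $|(\phi^\tau)^\top\theta^*|>w$, then given $\tau$ and the past, its label equals the sign of $(\phi^\tau)^\top\theta^*$ with probability at least $3/4$.

Labels may otherwise be adversarial. The sigmoid $\mu$ used by Du et al. (2025) satisfies the assumption with $w=\log3$. The *threshold annotator*, who answers $+1$ exactly when the total is nonnegative, satisfies it for every $w$.

We build segments from *blocks* of $B$ steps, and study two settings.

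**Segments Within an Episode.** Here $L=H/m$, as in Du et al. (2025), and the MDP is *$B$-resettable*. This means that episodes start at a fixed state $s_0$, a known action $a_0$ leads from every state to $s_0$, and each state can be visited in the first $B-1$ steps with probability at least $1/2$. A block is a run of $B$ steps that starts at $s_0$ and ends with $a_0$. A segment holds $n:=\lfloor L/B\rfloor$ blocks, and our algorithm fills any remaining steps with $a_0$.

**Segments Across Episodes.** Here $L=nH$ and the MDP is arbitrary. A block is an episode, so $B=H$.

**Assumption 2.2 (Anchors).** The agent knows a constant $\gamma\in(0,1/16]$ and block policies $\pi^+,\pi^-$ whose expected rewards are at least $\gamma B$ and at most $-\gamma B$, respectively.

Neither anchor need be near optimal. Some such assumption is necessary: if all rewards are positive, the threshold annotator always approves and nothing can be learned.

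We write $W:=w+B$ and $\iota:=\log(2dT)$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\gamma$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\iota$. All lower bounds hold with known transitions. They assume that $A\ge3$, that $S$ exceeds an absolute constant, and that $H\ge2\log_2(S+1)$.

## 3 Reinforcement Learning with Segments Within an Episode

We first describe the measuring procedure shared by both settings. We then apply it to resettable MDPs and give matching lower bounds.

### 3.1 Procedure $\mathtt{Weigh}$

Let $g:=\gamma^2/8$, $n_0:=\lfloor gn/24\rfloor$ and $q:=\lceil C\iota\rceil$. The constants $C_3$ and $\alpha$ are fixed in Appendix A.

> **Algorithm 1: $\mathtt{Weigh}$**
>
> **Initialization (once).** Play each anchor for $n\lceil Cd\iota\rceil$ blocks, and let $\bar\phi^\pm$ be the average count vectors. Set $\Gamma\leftarrow I$ and choose any $\vartheta$ in
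> $$\Theta:=\{\theta\in[-1,1]^d:\ \theta^\top\bar\phi^+=\gamma B/2,\ \ \theta^\top\bar\phi^-\le-\gamma^2B/4\}.$$
> The variables $\vartheta$ and $\Gamma$ persist between calls.
>
> $\mathtt{Balance}(\pi,z)$**.** Play $n_0$ blocks of each of $\pi,\pi^+,\pi^-$. In each of the other $n-3n_0$ blocks, play $\pi^-$ if the segment's reward so far under $\vartheta$ exceeds $z$, and play $\pi^+$ otherwise. Return the count vector $\phi$ of the $n$ blocks and the label $y$.
>
> $\mathtt{Test}(\pi,\Delta)$**.** For each $\zeta\in\{-1,+1\}$, run $\mathtt{Balance}(\pi,-\zeta\Delta)$ a total of $q$ times. Fail if, for some $\zeta$, more than $0.31q$ of these labels equal $\zeta$.
>
> $\mathtt{Weigh}(\pi)$**.**
> 1. Run $\mathtt{Test}(\pi',\Delta)$ for $\pi'\in\{\pi,\pi^+\}$ and all scales $\Delta=2^iC_3W\le gnB/8$, $i\ge0$.
> 2. If no test fails, return $\vartheta$.
> 3. Take a policy $\pi'$ that failed and its largest failing scale $\Delta$. Let $(\phi,y)\leftarrow\mathtt{Balance}(\pi',0)$ and $x\leftarrow y\phi/\Delta$.
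> 4. Set $\Gamma\leftarrow\Gamma+xx^\top$ and $\vartheta\leftarrow\arg\min_{\theta\in\Theta}\|\theta-\vartheta-\alpha\Gamma^{-1}x\|_\Gamma$. Go to Line 1.

$\mathtt{Balance}$ steers the predicted total to within $O(B)$ of $z$, whatever transitions occur. The label therefore responds to the error of $\vartheta$. The tests find the size of this error (Line 1), and a Newton step at that scale reduces it (Lines 3–4).

**Lemma 3.1.** Suppose $nB\ge C_0W$ for a large enough constant $C_0$. With probability at least $1-1/T$, the initialization fixes a multiple $\theta^\circ=c_0\theta^*$ with $c_0\in[\gamma/2,1]$, and every call $\mathtt{Weigh}(\pi)$ returns a vector $\vartheta$ with
$$n\,|(\theta^\circ-\vartheta)^\top\phi^\pi|+\sqrt n\,\sigma_\pi(\theta^\circ-\vartheta)\lesssim W. \tag{1}$$
The policies may be chosen adaptively. The expected number of segments used on this event by the initialization and the first $J$ calls is $O((J+d\iota)\iota^2)$.

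The cost is additive in $J$ and $d$ because all calls share one Newton learner.

### 3.2 Algorithm $\mathtt{ProbeWeigh}$ for Known Transition

For each state $s$, fix a policy that visits $s$ in the first $B-1$ steps with probability $\chi_s\ge1/2$. The *probe* $\pi_{s,a}$ follows this policy until the first such visit, plays $a$, and plays $a_0$ afterwards. If there is no such visit, it plays $a_0$ at step $B$.

$\mathtt{ProbeWeigh}$ computes $\vartheta_{s,a}\leftarrow\mathtt{Weigh}(\pi_{s,a})$ for every pair. It then follows an optimal policy for the reward
$$\hat r(s,a):=\big(\vartheta_{s,a}^\top\phi^{\pi_{s,a}}-\vartheta_{s,a_0}^\top\phi^{\pi_{s,a_0}}\big)/\chi_s .$$

**Theorem 3.2.** In a $B$-resettable MDP with known transitions, $\mathtt{ProbeWeigh}$ runs in polynomial time, reads $\tilde O(SA)$ labels in expectation, and has
$$\mathcal R(K)=\tilde O\Big(BW\,mK+\frac{SAH}{m}\Big).$$

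The first term is the price of limited resolution, and the second is the price of measuring. The bound covers the sigmoid annotator and has no exponential factor. This is consistent with the lower bound of Du et al. (2025), whose instance has only positive rewards and hence no negative anchor.

### 3.3 Regret Lower Bounds

The instances in this subsection are $B$-resettable and have anchors for every $B\ge5+\log_2S$.

**Theorem 3.3.** Let $w\ge2$. If all segments have length at most $L$, every algorithm has regret at least $HK/(96L)$ on one of two instances. One annotator is the sigmoid. The other is a fixed, smooth, strictly increasing response curve.

**Theorem 3.4.** Consider the threshold annotator. If all segments have length at least $L$, every algorithm has worst-case regret $\Omega(\min\{HK,\ SAL/\iota\})$. For any segmentation, an algorithm with worst-case regret at most $HK/100$ reads $\Omega(SA/\iota)$ labels in expectation on some instance.

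If $B\ge5+\log_2S$ and $w\ge2$ are polylogarithmic, Theorems 3.2–3.4 show that the minimax regret is
$$\tilde\Theta\big(\min\{HK,\ mK+SAH/m\}\big).$$
One label per step gives regret $\Omega(HK)$, the same order as not learning. The choice $m\approx\sqrt{SAH/K}$, when feasible, gives $\tilde O(\sqrt{SAHK})$. For $K\ge SAH$, a single segment per episode is optimal up to logarithmic factors.

## 4 Reinforcement Learning with Segments Across Episodes

By Theorem 3.3, regret is linear in $K$ whenever segment lengths stay bounded. We now let a segment contain $n$ episodes, which also removes the need for resets.

### 4.1 Algorithm $\mathtt{LinUCB\text{-}Weigh}$ for Known and Unknown Transition

Let $\beta:=CW\sqrt d\,\iota^{3/2}$. With known transitions, set $\hat\phi_t^\pi:=\phi^\pi$ and $b_t:=0$.

With unknown transitions, let $N_t(s,a)$ and $\hat p_t$ be the visit counts and the empirical kernel from Line 2 of earlier rounds. The kernel is arbitrary at unvisited pairs. Let $\hat\phi_t^\pi$ be the mean count vector under $\hat p_t$, and set
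$$b_t(s,a):=4H\min\{1,\ x_1/N_t(s,a)\},\qquad x_1:=C(n+H)\iota .$$

> **Algorithm 2: $\mathtt{LinUCB\text{-}Weigh}$**
>
> Initialize Algorithm 1, and set $\Lambda\leftarrow H^2I$ and $v\leftarrow0$. In each round $t=1,2,\dots$:
> 1. Choose $(\pi_t,\theta_t)$ to maximize $(\hat\phi_t^\pi)^\top(\theta+b_t)$ over Markov policies $\pi$ and $\|\theta-\Lambda^{-1}v\|_\Lambda\le\beta$.
> 2. Play $\pi_t$ for $q$ segments without reading labels. Call a segment *novel* if its count vector $X$ has $\|X\|_{\Lambda^{-1}}>1$. If at most $q/5$ are novel, end the round.
> 3. Let $\vartheta\leftarrow\mathtt{Weigh}(\pi_t)$.
> 4. Play $\pi_t$ for $q$ more segments without reading labels. For the first novel one, if any, set $\Lambda\leftarrow\Lambda+XX^\top$ and $v\leftarrow v+(\vartheta^\top X)X$.

After Line 3, the agent can predict the total reward of a fresh segment of $\pi_t$ to within $\tilde O(W)$. Line 4 uses this prediction as a numerical observation.

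**Theorem 4.1.** In any MDP, $\mathtt{LinUCB\text{-}Weigh}$ reads $\tilde O(SA)$ labels in expectation and has
$$\mathcal R(K)=\tilde O\Big(\frac{W\sqrt{SA}\,K}{n}+SAHn+R_0\Big).$$
Here $R_0=0$ for known transitions, and $R_0=dH(S+H)(H^2+W\sqrt d)$ for unknown transitions. A polynomial-time variant satisfies the same bound with $W\sqrt d$ replaced by $Wd$.

We do not know how to solve Line 1 efficiently. The variant replaces its ellipsoid by $2d$ points.

### 4.2 Regret Lower Bounds

**Theorem 4.2.** Let $S\ge A$ and $w\ge0$.

(a) If $L=H/m$ for an integer $m\ge1$, every algorithm has regret $\Omega(HK)$ on some MDP with anchors.

(b) If $L=nH$, every algorithm has worst-case regret
$$\Omega\Big(\min\Big\{HK,\ \frac{W\sqrt{SA}\,K}{\iota^2\max\{n,S\}}+\frac{SAHn}{\iota}\Big\}\Big).$$

Thus Theorem 4.1 is tight in $S,A,H,K,n$ and $w$ whenever $n\ge S\ge A$, up to logarithmic factors and $R_0$. Balancing the two terms gives the main result.

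**Corollary 4.3.** Let $S\ge A$ and $w\le H$, and let $K$ exceed a suitable polynomial in $S,A,H$. With known or unknown transitions, the minimax regret at the best $n$ is
$$\tilde\Theta\big(H(SA)^{3/4}\sqrt K\big).$$
It is attained at $n\approx\sqrt K/(SA)^{1/4}$, with $\tilde O(SA)$ labels.

An annotator may judge long segments less precisely. Our bounds hold for every $w$, so they also settle this case. If $w=Hn^\eta$ with $0\le\eta<1$, the minimax regret at the best $n$ is $\tilde\Theta\big(Hd\,(K/\sqrt d)^{1/(2-\eta)}\big)$ for $S\ge A$ and large $K$. For $\eta=1/2$ this is $\tilde\Theta(H(SAK)^{2/3})$.

The exponent $3/4$ is not caused by equal lengths.

**Theorem 4.4.** Let $w>0$, and let the agent end segments at any steps it chooses, based on all it has observed. For sufficiently large $K$, every algorithm has worst-case regret $\Omega(S^{3/4}\sqrt{wHK}/\iota)$.

For $w\ge H$ and bounded $A$, this matches Theorem 4.1 at its best $n$.

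## 5 Conclusion

With a known response curve, short segments are valuable because they avoid saturating the sigmoid. With an unknown curve, segment length sets the precision to which rewards can be identified. Given two anchors, $\tilde O(SA)$ labels on long balanced segments achieve the minimax regret.

Several questions remain. The sharp rate in Section 4 is not attained in polynomial time, and our bounds do not match when $A\gg S$. Section 3 assumes known transitions and is not tight in $B$ and $w$. It would also be useful to know when anchors can be found cheaply instead of being supplied.

# Appendix

"With high probability" (w.h.p.) means with conditional probability at least $1-(2dT)^{-10}$. In each proof, a union bound over all such statements leaves failure probability at most $1/T$. Failure adds $O(1)$ to the expected regret and label count.

In the upper bounds we assume $L\le T$ and $nB\ge C_0W$, since the stated regret bounds are otherwise trivial. In particular $n\ge C_0$. The constant $C_3$ is chosen after the other constants of Appendix A, and $C_0$ is chosen last.

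## A Proofs for Procedure $\mathtt{Weigh}$

Write $\phi^\pm$ and $\sigma_\pm$ for $\phi^{\pi^\pm}$ and $\sigma_{\pi^\pm}$.

**Lemma A.1 (Normalization).** W.h.p., for all $e\in\mathbb R^d$,
$$|e^\top(\bar\phi^\pm-\phi^\pm)|\le\sigma_\pm(e)/\sqrt n+B\|e\|_\infty/n. \tag{2}$$
On this event, $c_0:=\gamma B/(2\,\theta^{*\top}\bar\phi^+)$ lies in $[\gamma/2,1]$ and $\theta^\circ:=c_0\theta^*$ lies in $\Theta$. Moreover, every $\vartheta\in\Theta$ has $\vartheta^\top\phi^+\ge gB$ and $\vartheta^\top\phi^-\le-gB$.

*Proof.* By homogeneity take $\|e\|_\infty=1$. The grid of mesh $n^{-2}$ in $[-1,1]^d$ has $e^{O(d\iota)}$ points. Bernstein's inequality bounds the deviation at every grid point $e_0$ by $\sigma_\pm(e_0)/(2\sqrt n)+B/(2n)$. Rounding $e$ to the grid adds at most $3B/n^2$, which proves (2).

For $\|e\|_\infty\le1$, the right side of (2) is at most $2B/\sqrt n\le gB$. Hence $\theta^{*\top}\bar\phi^+\in[\gamma B/2,B]$ and $\theta^{*\top}\bar\phi^-\le-\gamma B/2$. The remaining claims follow from the definition of $\Theta$. ∎

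We condition on this event. A segment has fewer than $B$ filler steps and $c_0\le1$. So whenever $|\phi^\top\theta^\circ|>W$, the label has the sign of $\phi^\top\theta^\circ$ with probability at least $3/4$.

For $\vartheta\in\Theta$, define
$$\kappa:=\frac{\theta^{\circ\top}(\phi^+-\phi^-)}{\vartheta^\top(\phi^+-\phi^-)}\in[g,1/g],\qquad f:=\theta^\circ-\kappa\vartheta .$$
Then $f^\top\phi^+=f^\top\phi^-$ and $\|f\|_\infty\le2/g$. For a policy $\pi$, define
$$u:=n_0f^\top\phi^\pi+(n-n_0)f^\top\phi^+,\qquad \sigma:=\max\{\sigma_\pi(f),\sigma_+(f),\sigma_-(f)\},$$
$$D=D(\vartheta,\pi):=|u|+\sqrt n\,\sigma .$$
Note that $D\lesssim nB$.

**Lemma A.2 (Balanced Segments).** Let $|z|\le gnB/8$, let $\phi$ be returned by $\mathtt{Balance}(\pi,z)$, and put $Y:=\vartheta^\top\phi-z$. Then
$$\phi^\top\theta^\circ=\kappa z+\kappa Y+u+M,\qquad \mathbb EY^2\lesssim B^2,\qquad \mathbb E(u+M)^2\le D^2,$$
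where $M$ has mean zero. Let $\zeta$ be the sign of $u$, taken as $+1$ if $u=0$. There are constants $c_1,C_1$ such that $D\ge C_1B$ implies
$$\Pr[\zeta(u+M)\ge c_1D]\ge0.49 .$$

*Proof.* Let $Y_i$ be the reward of the first $i$ blocks under $\vartheta$, minus $z$. Then $|Y_{3n_0}|\le gnB/4$, and at least $7n/8$ blocks remain at that point.

Suppose $i\ge3n_0$ and $|Y_i|\ge B$. Then $|Y_{i+1}|-|Y_i|$ lies in $[-B,B]$ and has conditional mean at most $-gB$. By Hoeffding's lemma, $e^{g|Y_i|/B}$ shrinks in expectation by the factor $e^{-g^2/2}$. If instead $|Y_i|<B$, then $|Y_{i+1}|\le2B$. Therefore
$$\mathbb E\,e^{g|Y|/B}\le e^{g^2n/4-7g^2n/16}+\frac{e^{2g}}{1-e^{-g^2/2}}\lesssim1,$$
and $\mathbb EY^2\lesssim B^2$.

Both anchors have the same mean under $f$. Hence $f^\top\phi=u+M$, where $M$ is the martingale of centered block rewards under $f$. This gives the decomposition. The variance $\nu^2:=\mathbb EM^2$ satisfies $n_0\sigma^2\le\nu^2\le n\sigma^2$, so $D\lesssim|u|+\nu\le D$.

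Let $N_+$ count the blocks of $\pi^+$ after the first $n_0$ blocks. Then
$$z+Y=n_0\vartheta^\top\phi^\pi+(n-n_0)\vartheta^\top\phi^-+N_+\vartheta^\top(\phi^+-\phi^-)+M',$$
where $M'$ is a martingale with variance at most $nB^2$. The coefficient of $N_+$ is at least $2gB$, so $\operatorname{Var}N_+\lesssim n$.

The predictable variation $\langle M\rangle$ equals a constant plus $N_+(\sigma_+(f)^2-\sigma_-(f)^2)$. Thus $\operatorname{Var}\langle M\rangle\lesssim n\sigma^4\lesssim\nu^4/n$. The increments of $M$ are $O(B)$. By Lemma D.1, when $\nu>0$ the law of $M/\nu$ is within $O((B^2/\nu^2+1/n)^{1/5})$ of a standard normal in Kolmogorov distance.

If $\nu\ge CB$ for a large $C$, this distance is at most $0.005$. Then $\Pr[\zeta M\ge\nu/100]\ge0.49$, and $|u|+\nu/100\gtrsim D$.

If $\nu<CB$, then $D-|u|\lesssim B$. A large $C_1$ forces $|u|\ge D/2\ge4\nu$, and Chebyshev's inequality gives $\Pr[\zeta(u+M)\ge D/4]\ge3/4$. ∎

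**Lemma A.3 (Tests).** There are constants $c_2,C_2$ with the following property. For $C_3W\le\Delta\le gnB/8$, w.h.p. $\mathtt{Test}(\pi,\Delta)$ passes if $D\le c_2\Delta$ and fails if $D\ge C_2\Delta$.

*Proof.* In a segment with $z=-\zeta\Delta$,
$$\zeta\phi^\top\theta^\circ=-\kappa\Delta+\zeta(\kappa Y+u+M).$$

Let $c_2=g/40$. If $D\le c_2\Delta$ and $C_3$ is large, the last term has $L^2$ norm at most $g\Delta/20$. With probability $0.99$ we then have $\zeta\phi^\top\theta^\circ\le-g\Delta/2<-W$. So $\Pr[y=\zeta]\le0.26$ for both signs.

If $D\ge C_2\Delta$, take $\zeta$ from Lemma A.2. With probability at least $0.48$,
$$\zeta\phi^\top\theta^\circ\ge c_1D-\Delta/g-O(B)>W$$
for a large $C_2$. So $\Pr[y=\zeta]\ge0.36$.

Both bounds hold conditionally on all earlier segments, and Azuma's inequality completes the proof. ∎

**Proof of Lemma 3.1.** Consider the run until the first test whose outcome contradicts Lemma A.3. Outside the failure event, there is no such test.

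*Number of updates.* In Line 3, the test at $\Delta$ failed. Either the test at $2\Delta$ passed, or $\Delta>gnB/16$. In both cases $c_2\Delta<D(\vartheta,\pi')\lesssim\Delta$.

Let $Z:=\phi^\top\theta^\circ$ for the segment of Line 3, and let $e:=\theta^\circ-\vartheta$. Then $x^\top e=y(Z-Y)/\Delta$. Treating $|Z|>W$ and $|Z|\le W$ separately gives
$$\mathbb E[yZ]\ge\tfrac12\mathbb E|Z|-\tfrac32W .$$
Lemma A.2 gives $\mathbb E|Z|\ge0.49c_1D-O(B)$ and $\mathbb EZ^2\lesssim\Delta^2$. For large $C_3$ there are therefore constants $c_4,C_4>0$ such that, given the past,
$$\mathbb E[x^\top e]\ge c_4,\qquad \mathbb E[(x^\top e)^2]\le C_4 .$$

Set $\alpha:=(C_4+1)/(2c_4)$, and let primes denote values after Line 4. Projection onto the convex set $\Theta\ni\theta^\circ$ gives
$$\|e'\|_{\Gamma'}^2\le\|e\|_\Gamma^2+(x^\top e)^2-2\alpha\,x^\top e+\alpha^2\|x\|^2_{\Gamma'^{-1}} .$$
We have $\|x\|^2_{\Gamma'^{-1}}\le\log(\det\Gamma'/\det\Gamma)$ and $\|x\|_2\le n$. Summing over updates yields
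$$\sum\big(2\alpha\,x^\top e-(x^\top e)^2\big)\le4d+\alpha^2d\log(1+Tn^2)\lesssim d\iota .$$
Each summand has conditional mean at least $1$. So the expected number of updates over all calls is $O(d\iota)$. Each execution of Line 1 uses $O(\iota^2)$ segments and is followed by an update or a return. This proves the segment count.

*Accuracy.* On return, the tests at the smallest scale passed, so $D(\vartheta,\pi^+)\lesssim W$ and $D(\vartheta,\pi)\lesssim W$. The first bound gives $n|f^\top\phi^+|+\sqrt n\,\sigma_+(f)\lesssim W$. The second then gives $n|f^\top\phi^\pi|+\sqrt n\,\sigma_\pi(f)\lesssim W$.

By (2), $|f^\top\bar\phi^+|\lesssim W/n$. Since $f^\top\bar\phi^+=(1-\kappa)\gamma B/2$, we get $|1-\kappa|\lesssim W/(nB)$. Finally $\theta^\circ-\vartheta=f+(\kappa-1)\vartheta$, and the last term changes the reward of any block by $O(W/n)$. This proves (1). ∎

## B Proofs for Segments Within an Episode

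### B.1 Proof for the Regret Upper Bound

**Proof of Theorem 3.2.** Let $\Psi(s):=\theta^\circ(s,a_0)$. The probes $\pi_{s,a}$ and $\pi_{s,a_0}$ differ only at the first visit to $s$ and at the next step. Hence
$$\tilde r(s,a):=\frac{\theta^{\circ\top}(\phi^{\pi_{s,a}}-\phi^{\pi_{s,a_0}})}{\chi_s}=\theta^\circ(s,a)+\sum_{s'}p(s'|s,a)\Psi(s')-\Psi(s)-\Psi(s_0).$$
The terms involving $\Psi(s')$ and $\Psi(s)$ telescope. So the value of any $H$-step policy under $\tilde r$ equals its value under $\theta^\circ$, plus a constant, plus $\mathbb E\Psi(s_{H+1})\in[-1,1]$.

By (1), $\|\hat r-\tilde r\|_\infty\lesssim W/n$. The final policy is thus suboptimal by $O(HW/n+1)=O(mBW)$ under $\theta^\circ$. The same holds under $\theta^*$, because $c_0\ge\gamma/2$.

By Lemma 3.1 with $J=d$, the measurements take $\tilde O(d)$ segments, or $\tilde O(dH/m)$ steps, in expectation. Each episode spent measuring costs at most $2H$. If the measurements end after $t$ steps of an episode, the agent is at $s_0$ and runs the first $H-t$ steps of the final policy. This costs at most $2t$ more than a full run. Adding these costs proves the theorem.

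All computations are dynamic programs or convex quadratic programs. ∎

### B.2 Proofs for the Regret Lower Bounds

**Proof of Theorem 3.3.** Let $\varepsilon=1/(8L)$. The states are $s_0,s_1,s_2$. At $s_1$ and $s_2$, every action returns to $s_0$, with reward $1$ and $0$, respectively. In instance $i\in\{1,2\}$, the actions at $s_0$ are as follows.

- Action $a_0$ has reward $-1$ and stays at $s_0$.
- Action $a_1$ has reward $\frac12+i\varepsilon$ and moves to $s_1$ or $s_2$ with equal probability.
- Action $a_2$ has reward $\frac12$. It moves to $s_1$ with probability $\frac12+\frac32\varepsilon$, and otherwise to $s_2$.

Always playing $a_0$ is a negative anchor. Playing $a_1$ until the last step of a block earns at least $(B-3)/2\ge B/5$, so it is a positive anchor.

Choose a smooth, strictly increasing $\psi$ with $\psi(j/2+x)=j/2+x/2$ for all integers $j$ and all $x\in[0,1/4]$. The label is $+1$ with probability $\mu(\text{total})$ in instance 1, and $\mu(\psi(\text{total}))$ in instance 2. Since $\psi(\pm2)=\pm2$, both satisfy Assumption 2.1.

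A segment that plays $a_1$ at $s_0$ exactly $\ell\le L$ times has total $j/2+i\ell\varepsilon$, with the same integer $j$ in both instances. Since $\psi(j/2+2\ell\varepsilon)=j/2+\ell\varepsilon$, the whole interaction has the same law in both.

Under the average of the two reward functions, each use of $a_1$ or $a_2$ at $s_0$ adds at most $\frac32\varepsilon$ in expectation to a baseline of $\frac12$ per step. The algorithm's two expected rewards in an episode therefore sum to at most $H+3\varepsilon\lceil H/2\rceil$.

For comparison, always play $a_1$ in instance 2. In instance 1, play $a_2$, except for $a_1$ at step $H$. These two values sum to $H+3\varepsilon\lceil H/2\rceil+\frac\varepsilon2\lfloor H/2\rfloor$. One of the two regrets is thus at least $K\varepsilon\lfloor H/2\rfloor/4\ge HK/(96L)$. ∎

**Proof of Theorem 3.4.** Take a complete binary tree of depth $j=\lfloor\log_2(S+1)\rfloor-1\le H/2$, rooted at $s_0$. Action $a_0$ resets and has reward $-1$. At an internal node the other actions have reward $\frac12$, with one moving left and the rest moving right. At a leaf they stay in place.

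Index these leaf-action pairs by $i\in[N]$, where $N\gtrsim d$. For $U,V\subseteq[N]$, give pair $i$ the reward
$$\tfrac12+\tfrac14\mathbf 1\{i\in U\}+\tfrac14\mathbf 1\{i\in V\}.$$
Always resetting is a negative anchor. Avoiding resets, except where a block must end with one, is a positive anchor.

Call a segment *costly* if at least a quarter of its steps are resets. Every other segment has positive total and label $+1$.

Suppose $U\cap V=\{i^*\}$. Define the loss of a step as $\frac12$ minus its reward in the first $j$ steps of an episode, and as $1$ minus its reward afterwards. Losses are nonnegative, and their expected sum is the regret. A costly segment has loss at least $3L/8$. Each step after the $j$-th that does not play $i^*$ has loss at least $\frac14$. So if the total loss is below $HK/16$, then $i^*$ is the most played pair in $[N]$.

Two players holding $U$ and $V$ can simulate the algorithm with public randomness. For each costly segment, the first sends the number of steps that played a pair in $U$, and the second replies with the label. This takes $O(\iota)$ bits. They answer "disjoint" if more than $Q$ costly segments occur. Otherwise they use two bits to check whether the most played pair lies in $U\cap V$.

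This protocol is always right on disjoint inputs. If the worst-case regret is below $\frac13\min\{3L(Q+1)/8,\ HK/16\}$, Markov's inequality makes it right with probability $2/3$ on uniquely intersecting inputs. For $Q=\lfloor cd/\iota\rfloor$ and a small $c$, this contradicts Lemma D.3.

For the second claim, let $\bar Q$ be the worst-case expected number of labels read. Communicate only for these labels, and stop when more than $6\bar Q$ are needed. Two applications of Markov's inequality again give success probability $2/3$. Hence $\bar Q\gtrsim d/\iota$. ∎

## C Proofs for Segments Across Episodes

### C.1 Proof for the Regret Upper Bound with Known Transition

Call a round *quiet* if it ends at Line 2, and let $e_t:=\theta_t-\theta^\circ$.

**Lemma C.1.** Outside the failure event, at most $O(d\iota)$ rounds are not quiet, and $\theta^\circ$ is feasible in Line 1 of every round. In a quiet round, every episode $\tau$ has $|e_t^\top\phi^\tau|\le2\beta$, and
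$$n|e_t^\top\phi^{\pi_t}|+\sqrt n\,\sigma_{\pi_t}(e_t)\lesssim\beta. \tag{3}$$

*Proof.* Let $P_t$ be the probability that a segment of $\pi_t$ is novel. By Hoeffding's inequality, w.h.p. $P_t\le0.3$ if the round is quiet, and $P_t\ge0.1$ if it is not. In the second case Line 4 w.h.p. finds a novel segment, which at least doubles $\det\Lambda$. Since $\det\Lambda\le H^{2d}(1+Tn^2)^d$, this happens $J\lesssim d\iota$ times.

The segments in Line 4 are drawn after $\vartheta$ is fixed. By (1) and Bernstein's inequality, w.h.p. each has $|X^\top(\vartheta-\theta^\circ)|\lesssim W\iota$. Let $\epsilon_j$ be these errors for the recorded segments $X_j$. Then
$$\|\Lambda^{-1}v-\theta^\circ\|_\Lambda\le\Big\|\sum_j\epsilon_jX_j\Big\|_{\Lambda^{-1}}+H\|\theta^\circ\|_2\le\Big(\sum_j\epsilon_j^2\Big)^{1/2}+H\sqrt d\le\beta .$$
So $\theta^\circ$ is feasible and $\|e_t\|_\Lambda\le2\beta$. As $\Lambda\succeq H^2I$, every episode has $|e_t^\top\phi^\tau|\le2\beta$.

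In a quiet round, an independent segment $X$ of $\pi_t$ satisfies $|e_t^\top X|\le2\beta$ with probability at least $0.7$. The variable $e_t^\top X$ is a sum of $n$ i.i.d. terms, each within $4\beta$ of its mean. If its standard deviation $\nu$ is positive, the Berry–Esseen theorem gives
$$0.7\le\frac{4\beta}{\nu\sqrt{2\pi}}+\frac{8\beta}{\nu},$$
so $\nu\le15\beta$. Chebyshev's inequality then gives $|\mathbb E\,e_t^\top X|\le2\beta+2\nu$. This proves (3). ∎

**Proof of Theorem 4.1, known transition.** We measure regret under $\theta^\circ$, which changes it by a factor of at most $2/\gamma$.

By Lemmas 3.1 and C.1, the initialization, the rounds that are not quiet, and a final incomplete round occupy $\tilde O(d)$ segments in expectation. They contain all labels read and cost $\tilde O(dHn)$. In a quiet round, optimism and (3) bound the regret per episode by $e_t^\top\phi^{\pi_t}\lesssim\beta/n$. Summing proves the bound.

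For the polynomial-time variant, restrict $\theta$ to the $2d$ points obtained from $\Lambda^{-1}v$ by adding or subtracting a column of $\beta\sqrt d\,\Lambda^{-1/2}$. Line 1 becomes $2d$ planning problems. The convex hull of these points contains $\theta^\circ$, so optimism is preserved. Also $\|e_t\|_\Lambda\le2\beta\sqrt d$. The bounds on $e_t$ here and in Section C.2 then hold with $\beta\sqrt d$ in place of $\beta$. ∎

### C.2 Proof for the Regret Upper Bound with Unknown Transition

Lemma C.1 and the cost of the other rounds do not depend on knowing $p$. It remains to bound the regret of quiet rounds.

Let $V_h$ and $Q_h$ be the optimal value functions for $\theta^\circ$, and let $V^\circ$ be the optimal value. Put $\mathrm{gap}_h(s,a):=V_h(s)-Q_h(s,a)\in[0,2H]$ and $x_2:=C(S+H)\iota$. Let $\bar N_t:=\sum_{t'<t}qn\,\phi^{\pi_{t'}}$ be the cumulative expected counts. Outside the failure event, the following hold at every $(s,a)$, $h$ and $t$:
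$$|(\hat p_t-p)V_{h+1}|\le\frac{\operatorname{Var}_{\hat p_t}(V_{h+1})}{8nH}+\frac{b_t}2, \tag{4}$$
$$\operatorname{Hel}^2(\hat p_t,p)\le2\min\{1,x_2/N_t\},\qquad N_t\ge\bar N_t/2-O(H\iota). \tag{5}$$
Inequality (4) follows from Lemma D.2, the AM–GM inequality and the trivial bound $2H$. The first part of (5) follows from Bernstein's inequality for each next state, which gives $|\sqrt{\hat p_t}-\sqrt p|\lesssim\sqrt{\iota/N_t}$. The second is the multiplicative Chernoff bound for adapted variables in $[0,H]$.

**Lemma C.2.** Let $\mathsf h_t$ be the Hellinger distance between the trajectory laws of $\pi_t$ under $p$ and $\hat p_t$. In a quiet round,
$$V^\circ-\theta^{\circ\top}\phi^{\pi_t}\lesssim\beta/n+b_t^\top\phi^{\pi_t}+(H^2+\beta)\,\mathsf h_t^2 .$$

*Proof.* For a Markov policy $\pi$, let $\hat{\mathbb E}$ denote expectation under $\pi$ and $\hat p_t$. Define
$$G:=\hat{\mathbb E}\sum_h\mathrm{gap}_h,\qquad E:=\hat{\mathbb E}\sum_h|(\hat p_t-p)V_{h+1}| .$$
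The Bellman equation reads
$$V_h-\hat p_tV_{h+1}=\theta^\circ+\mathrm{gap}_h-(\hat p_t-p)V_{h+1}.$$
Summing it along a trajectory gives $|V^\circ-\theta^{\circ\top}\hat\phi_t^\pi-G|\le E$. Telescoping squares and using $|V_h|\le H$ gives
$$\hat{\mathbb E}\sum_h\operatorname{Var}_{\hat p_t}(V_{h+1})\le\hat{\mathbb E}\sum_h\big(V_h^2-(\hat p_tV_{h+1})^2\big)\le2H(H+G+E).$$
Substituting into (4) and rearranging,
$$E\le\frac H{3n}+\frac G3+\frac23b_t^\top\hat\phi_t^\pi .$$

An optimal policy has $G=0$, so the maximum in Line 1 is at least $V^\circ-H/(3n)$. Applying the same inequalities to $\pi_t$ gives
$$G\le\frac Hn+\frac52b_t^\top\hat\phi_t^{\pi_t}+\frac32e_t^\top\hat\phi_t^{\pi_t}.$$

The regret of $\pi_t$ is the mean of $\sum_h\mathrm{gap}_h\in[0,2H^2]$ under $p$. By Lemma D.4, it is at most $2G+4H^2\mathsf h_t^2$. The same lemma gives $b_t^\top\hat\phi_t^{\pi_t}\le2b_t^\top\phi^{\pi_t}+8H^2\mathsf h_t^2$. Together with Lemma C.1, it also gives
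$$e_t^\top\hat\phi_t^{\pi_t}\lesssim\frac\beta n+\frac{\beta\,\mathsf h_t}{\sqrt n}+\beta\,\mathsf h_t^2\lesssim\frac\beta n+\beta\,\mathsf h_t^2 .$$
Combining these bounds proves the lemma. ∎

**Proof of Theorem 4.1, unknown transition.** Interpolate between the two trajectory laws by using $p$ for the first $h$ transitions and $\hat p_t$ afterwards. Consecutive laws have squared Hellinger distance $\mathbb E_{p,\pi_t}\operatorname{Hel}^2(\hat p_t(\cdot|s_h,a_h),p(\cdot|s_h,a_h))$. The triangle inequality, Cauchy–Schwarz and (5) give
$$\mathsf h_t^2\le2H\sum_{s,a}\phi^{\pi_t}(s,a)\min\{1,x_2/N_t(s,a)\}.$$

For $x\in\{x_1,x_2\}$, (5) implies $\min\{1,x/N_t\}\le8x/(x+\bar N_t)$. Define
$$\omega_t(x):=\sum_{s,a}\frac{qn\,\phi^{\pi_t}(s,a)}{x+\bar N_t(s,a)} .$$
Since $\log(1+\omega_t(x))\le\sum_{s,a}\log\frac{x+\bar N_{t+1}(s,a)}{x+\bar N_t(s,a)}$, we have $\sum_t\min\{1,\omega_t(x)\}\lesssim d\iota$.

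So only $O(d\iota)$ quiet rounds have $\omega_t(x_1)>1$ or $\omega_t(x_2)>1$, and they cost $\tilde O(dHn)$. By Lemma C.2, the remaining quiet rounds cost at most a constant times
$$K\beta/n+Hx_1d\iota+(H^2+\beta)Hx_2d\iota=\tilde O\big(W\sqrt d\,K/n+dHn+R_0\big).\qquad∎$$

### C.3 Proof for the Regret Lower Bound with Equal Segments

**Proof of Theorem 4.2.** There are $\lfloor(S-1)/2\rfloor$ contexts and an absorbing sink. Each context $i$ has an entry state and an absorbing working state. An episode starts at a uniformly random entry state, where the reward is $0$. Action 1 leads to the working state, and all other actions lead to the sink.

Fix $\lambda\in[\frac12,\frac34]$ and $\varepsilon\le\frac18$, and draw independent uniform actions $a_i^*$. The sink has reward $-\lambda$. In working state $i$, action $a$ has reward
$$1-\lambda+\varepsilon\big(\mathbf 1\{a=a_i^*\}-1/A\big).$$
Always playing action 1, and always entering the sink, are anchors for $\gamma=1/16$.

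Call a step $h\ge2$ a *miss* unless it plays $a_i^*$ in working state $i$. Each miss costs at least $\varepsilon$. In a run whose labels do not depend on $(a_i^*)$, the expected number of misses is at least $K(H-1)/2$. So if the real run can be coupled to agree with such a run with probability $3/4$, its regret is at least $\varepsilon K(H-1)/4$.

(a) Take $\lambda=\frac12$, $\varepsilon=\frac18$ and the threshold annotator. A segment within one episode has negative total exactly when it visits the sink. The labels do not depend on $(a_i^*)$, so the regret is $\Omega(HK)$.

(b) Theorem 3.4 with $L=nH$ gives the second term. For the first, take $\lambda=(\lfloor n/2\rfloor+\frac12)/n$. A segment with $j$ working episodes has total $Z_0+Z_1$, where
$$Z_0=(H-1)(j-n\lambda),\qquad Z_1=\varepsilon\sum_i\big(N(i,a_i^*)-N(i)/A\big).$$
Here $N(i,a)$ and $N(i)$ count the segment's steps in working state $i$. Since $n\lambda$ is a half-integer, $|Z_0|\ge H/4$.

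The annotator reports the sign of $Z_0$ if $|Z_1|<W/5$, and the sign of $Z_0+Z_1$ otherwise. This satisfies Assumption 2.1, because $W/5\le\max\{w,H/4\}$.

Consider the run in which every label is the sign of $Z_0$. It is independent of $(a_i^*)$. Let $n':=\max\{n,S\}$. W.h.p. each context is drawn $O(n'\iota/S)$ times in a segment, so $N(i)\le N_{\max}:=CHn'\iota/S$.

Given this run, $Z_1/\varepsilon$ is a sum of independent centered terms bounded by $N_{\max}$. Its variance is at most $\sum_iN(i)^2/A\le nHN_{\max}/A$. By Bernstein's inequality and $S\ge A$, w.h.p.
$$|Z_1|\lesssim\varepsilon Hn'\iota^2/\sqrt{SA}.$$
Choose $\varepsilon=\min\{\frac18,\ cW\sqrt{SA}/(Hn'\iota^2)\}$. With probability at least $3/4$, every segment has $|Z_1|<W/5$, and the real run agrees with this one. The regret is $\Omega(\varepsilon HK)$. ∎

### C.4 Proof for the Regret Lower Bound with Unequal Segments

**Proof of Theorem 4.4.** At every step the state is drawn uniformly and independently. Let $\xi\sim\mathcal N(0,I_S)$. In state $s$, actions 1 and 2 have rewards $\frac12+\varepsilon\xi_s$ and $\frac12-\varepsilon\xi_s$. All other actions have reward $-1$. Set
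$$\varepsilon:=\sqrt{wS^{3/2}/T},\qquad L_0:=cw\sqrt S/(\varepsilon\iota).$$
For large $K$ we have $S\le L_0\le T$, and w.h.p. $\varepsilon\|\xi\|_\infty\le\frac14$. Such instances are admissible, with actions 1 and 3 as anchors. The total of a segment is a known number plus $\varepsilon x^\top\xi$, where $x_s$ is the count of action 1 minus the count of action 2 in state $s$.

Define an *ideal run* as follows. A segment is *costly* if it is longer than $L_0$ and at least a tenth of its steps use an action other than 1 or 2. Let $\hat\xi$ be the projection of $\xi$ onto the span of the vectors $x$ of past costly segments.

- A segment of length at most $L_0$ receives the sign of its total under $\hat\xi$.
- A costly segment receives the sign of its true total.
- Any other segment receives $+1$.

The real annotator gives the ideal answer, unless that answer has the wrong sign and the true total exceeds $w$ in absolute value. In that case it answers correctly. It therefore satisfies Assumption 2.1.

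The ideal run depends on $\xi$ only through the measurements $x^\top\xi$ of costly segments. Given these and the history, $\xi-\hat\xi$ is a centered Gaussian with covariance at most $I$. W.h.p. every window of at most $L_0$ steps contains each state $O(L_0\iota/S)$ times, so a short segment has $\|x\|_2^2\lesssim L_0^2\iota/S$. For small $c$, it follows that w.h.p. $\varepsilon|x^\top(\xi-\hat\xi)|\le w$. In an admissible instance, long segments that are not costly have positive total.

Hence the event $\mathcal G$ that $\varepsilon\|\xi\|_\infty\le\frac14$ and the two runs agree has probability at least $0.999$.

Define the loss of a step as the best reward in its state minus the reward earned. Losses are nonnegative, and their expected sum is the regret. A costly segment has loss at least $L_0/10$. Let $Q:=\lfloor S/100\rfloor$, and let $\mathcal F$ be the event that the ideal run has more than $Q$ costly segments. If $\Pr[\mathcal F\cap\mathcal G]\ge0.009$, the worst-case regret is $\Omega(SL_0)$.

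Otherwise $\Pr[\mathcal G\setminus\mathcal F]\ge0.99$. In the ideal run, let $\zeta_t$ equal $1$ if step $t$ plays action 1, $-1$ if it plays action 2, and $0$ otherwise. Set $\zeta_t=0$ after the $(Q+1)$-th costly segment ends. Let $\xi^\dagger$ be the projection of $\xi$ determined by the first $Q$ costly segments, or by all of them if there are fewer.

Each such segment reveals at most one new standard Gaussian coordinate, so $\mathbb E\|\xi^\dagger\|_2^2\le Q$. The sequence $(s_t,\zeta_t)$ depends on $\xi$ only through these measurements. With $N(s)$ the total number of visits to $s$,
$$\mathbb E\sum_t\zeta_t\xi_{s_t}=\mathbb E\sum_t\zeta_t\xi^\dagger_{s_t}\le\Big(Q\,\mathbb E\sum_sN(s)^2\Big)^{1/2}\le\sqrt{2QT^2/S}\le0.15\,T .$$

Thus $\ell:=\varepsilon\sum_t(|\xi_{s_t}|-\zeta_t\xi_{s_t})$ has mean at least $(\sqrt{2/\pi}-0.15)\varepsilon T\ge0.64\,\varepsilon T$. Its $L^2$ norm is at most $2\varepsilon T$. By Cauchy–Schwarz, $\mathbb E[\ell\,\mathbf 1_{\mathcal G\setminus\mathcal F}]\ge0.44\,\varepsilon T$. On $\mathcal G\setminus\mathcal F$, the real loss is at least $\ell$.

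In both cases the worst-case regret is $\Omega(\min\{SL_0,\varepsilon T\})=\Omega(S^{3/4}\sqrt{wHK}/\iota)$. ∎

## D Technical Tools

**Lemma D.1 (Heyde and Brown, 1970).** Let $M=\sum_i\xi_i$ be a sum of martingale differences with finite fourth moments and variance $\nu^2>0$. Let $\langle M\rangle:=\sum_i\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$, and let $\Phi$ be the standard normal distribution function. For an absolute constant $C$,
$$\sup_x\big|\Pr[M\le\nu x]-\Phi(x)\big|\le C\Big(\nu^{-4}\sum_i\mathbb E\xi_i^4+\nu^{-4}\operatorname{Var}\langle M\rangle\Big)^{1/5}.$$

**Lemma D.2 (Audibert et al., 2009).** Consider $N$ i.i.d. variables in an interval of length $b$, with empirical variance $\hat V$. With probability at least $1-\delta$, their empirical mean is within $\sqrt{2\hat V\log(3/\delta)/N}+3b\log(3/\delta)/N$ of their mean.

**Lemma D.3 (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).** Two players hold $U,V\subseteq[N]$ with $|U\cap V|\le1$. Any public-coin protocol that decides whether $U\cap V=\emptyset$, with success probability at least $2/3$ on every such input, communicates $\Omega(N)$ bits in the worst case.

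**Lemma D.4 (Change of Measure).** Let $P,P'$ be distributions on a finite set, and let $\mathsf h^2=\operatorname{Hel}^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$. If $|F|\le b$, then
$$|\mathbb E_{P'}F-\mathbb E_PF|\le2\mathsf h\sqrt{\mathbb E_PF^2}+b\,\mathsf h^2 .$$
If also $F\ge0$, then $\mathbb E_{P'}F\le2\,\mathbb E_PF+2b\,\mathsf h^2$.

*Proof.* Write $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ and apply Cauchy–Schwarz. For the second claim, use $\mathbb E_PF^2\le b\,\mathbb E_PF$ and the AM–GM inequality. ∎
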